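\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert #2)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Stationary Points of the Light Schr\"odinger Bridge:\\
an Exact Approximation Factor and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Light Schr\"odinger Bridge solver (LightSB) learns a bridge by minimizing a non-convex loss over Gaussian mixture potentials. Its theory assumes that the global minimum is found. We determine how much can be lost when it is not. Let $\kappa$ be the width of the components times the Lipschitz constant of the backward map of the fitted model. If $\kappa<1/2$, every model that is stationary in the mixture weights has path-space KL error at most $(1-2\kappa)^{-2}$ times that of the best model. This holds in every dimension, at every noise level, and for every finite or infinite family of components. Both the factor and the threshold are exact: for $\kappa\ge1/2$, strict local minima can be worse than the optimum by any factor. Below the threshold, a multiplicative update that costs one gradient per step reaches the same guarantee from samples in polynomially many steps. This bounds the approximation, statistical and optimization errors of LightSB together. For learned means and covariances, we show that a mixture which no single inserted component can improve is nearly optimal among mixtures of all sizes, provided the covariance floor is small enough.
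\end{abstract}

\section{Introduction}

The Schr\"odinger Bridge (SB) problem asks for the process closest to Brownian motion that carries one given distribution to another. \citet{korotin2024light} proposed LightSB as a basic solver for this problem. It represents one Schr\"odinger potential by a Gaussian mixture, which makes the loss, the conditional distributions and the drift explicit. The same representation has since been used for bridge matching \citep{gushchin2024light}, Ornstein--Uhlenbeck priors \citep{puchkin2025tight} and Schr\"odinger--Bass bridges \citep{alouadi2026}.

\citet[Appendix A]{korotin2024light} split the error of their solver into approximation, statistical and optimization errors. They control the first two, set the third to zero, and list possible local minima among their limitations. Later analyses of potential-based estimators leave out this term as well (\S\ref{sec-related}). These results therefore do not describe the model that training returns.

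The difficulty goes beyond that of ordinary Gaussian mixtures. The negative log-likelihood of a mixture is convex in the mixing measure, so it has no spurious stationary points once components may be inserted freely \citep{lindsay1983}. The LightSB loss is a difference of two such convex functions. It stays non-convex when the components are frozen, and also when infinitely many are allowed. Our \textbf{main contributions} are as follows.
\begin{enumerate}
\item We prove that every stationary point with $\kappa<1/2$ has at most $(1-2\kappa)^{-2}$ times the smallest achievable KL error. The data need only finite second moments and a target of finite entropy (\S\ref{sec-main}).
\item We prove that the factor is exact for every $\kappa<1/2$ and that no factor exists from $\kappa=1/2$ on. For the source $\cN(0,\sigma^2I)$, noise level $\epsilon$ and component covariance $\epsilon\lambda I$, the transition occurs at $\lambda\sigma^2=\epsilon$ (\S\ref{sec-main}).
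\item We give a training procedure on samples that attains this factor, up to additive terms of order $1/J$ in the number of steps and $N^{-1/2}$ in the sample size, ignoring logarithms (\S\ref{sec-training}).
\item We extend the guarantee to learned means and full covariances. For that class we also bound the optimization error of the empirical loss, uniformly in the dimension and the sample size (\S\ref{sec-free}).
\end{enumerate}

\section{Background: Light Schr\"odinger Bridges}
\label{sec-background}

Throughout, $p_0$ and $p_1$ are probability distributions on $\R^D$ with finite second moments. The target $p_1$ has a density of finite entropy. The source $p_0$ may be discrete. We write $x$ for source points and $y$ for target points.

\textbf{Entropic transport and SB.} For $\epsilon>0$, the entropic optimal transport (EOT) plan $\pi^*$ minimizes $\int\frac12|x-y|^2d\pi+\epsilon\KL{\pi}{p_0\times p_1}$ over couplings $\pi$ of $p_0$ and $p_1$. It is the unique coupling of the form
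\begin{equation}\label{eq-true}
\pi^*(dx,dy)=p_0(dx)\frac{e^{\langle x,y\rangle/\epsilon}v^*(y)}{c^*(x)}dy,
\qquad c^*(x)=\int e^{\langle x,y\rangle/\epsilon}v^*(y)dy,
\end{equation}
and $\log c^*\in L^1(p_0)$, $\log v^*\in L^1(p_1)$ \citep[Theorem 4.2]{nutz2021}. The bridge $T^*$ is obtained by joining $(x,y)\sim\pi^*$ with a Brownian bridge of volatility $\epsilon$ \citep{leonard2014}.

\textbf{Mixture potentials.} A \emph{dictionary} $\cZ$ is a finite or infinite Borel set of pairs $z=(r_z,S_z)$ with $r_z\in\R^D$ and $S_z\succ0$. Put
\[
v_z(y)=\cN(y|r_z,\epsilon S_z),\qquad
c_z(x)=\exp\frac{x^\top S_zx+2r_z^\top x}{2\epsilon},\qquad
G_z(y|x)=\cN(y|r_z+S_zx,\epsilon S_z),
\]
so that $e^{\langle x,y\rangle/\epsilon}v_z(y)=c_z(x)G_z(y|x)$. For a measure $\alpha$ on $\cZ$, let $v_\alpha=\int v_z\,\alpha(dz)$ and $c_\alpha=\int c_z\,\alpha(dz)$. We call $\alpha\neq0$ a \emph{model} if $\log c_\alpha(x)\le C(1+|x|^2)$ for some $C$. Every finite mixture is a model. Replacing $(v^*,c^*)$ in \eqref{eq-true} by $(v_\alpha,c_\alpha)$ defines a plan $\pi_\alpha$, with second marginal $p_\alpha$, and a process $T_\alpha$. None of these depends on the total mass of $\alpha$.

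\textbf{The loss.} LightSB minimizes
\begin{equation}\label{eq-loss}
\cL(\alpha)=\int\log c_\alpha\,dp_0-\int\log v_\alpha\,dp_1 .
\end{equation}
For a constant $\cL^*$ independent of $\alpha$, one has \citep[Propositions 3.1 and 3.3]{korotin2024light}
\[
\cE(\alpha):=\KL{T^*}{T_\alpha}=\KL{\pi^*}{\pi_\alpha}=\cL(\alpha)-\cL^* .
\]
We write $\cE^*=\inf_\beta\cE(\beta)$, the infimum over all models on $\cZ$. This is the approximation error of the dictionary.

\medskip
\noindent\fbox{\parbox{0.975\linewidth}{\centering
A local method delivers a stationary point $\alpha$ of $\cL$, or an approximate stationary point of its empirical version. Our task is to compare $\cE(\alpha)$ with $\cE^*$, without assuming that $v^*$ is a Gaussian mixture.}}

\section{Stationary Points of the Light Solver}

In \S\ref{sec-main}, we state the main inequality and its sharpness. In \S\ref{sec-training}, we turn it into a training guarantee. In \S\ref{sec-free}, we treat learned means and covariances. All proofs are in Appendix~\ref{sec-proofs}.

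\subsection{The Approximation Factor and the Threshold}
\label{sec-main}

The derivative of $\cL(\alpha+t\delta_z)$ at $t=0^+$ is $n_\alpha(z)-m_\alpha(z)$ whenever one of the two terms is finite, where
\begin{equation}\label{eq-mn}
n_\alpha(z)=\int\frac{c_z}{c_\alpha}\,dp_0,\qquad
m_\alpha(z)=\int\frac{v_z}{v_\alpha}\,dp_1 .
\end{equation}
We call $\alpha$ \textbf{stationary} if $m_\alpha(z)\le n_\alpha(z)$ for all $z\in\cZ$. This is the first-order condition for nonnegative weights, and every local minimizer satisfies it.

The quality of a stationary point is governed by the dimensionless number
\begin{equation}\label{eq-kappa}
\kappa(\alpha)=\frac1\epsilon\sup_{y\in\R^D,\,z\in\cZ}
\big\|S_z^{1/2}\Cov_{\pi_\alpha}(X|Y=y)S_z^{1/2}\big\|_{\rm op}.
\end{equation}
The matrix $\epsilon^{-1}\Cov_{\pi_\alpha}(X|Y=y)$ is the Jacobian of the \emph{backward map} $y\mapsto\E_{\pi_\alpha}[X|Y=y]$. Thus, if all $S_z$ equal $\lambda I$, then $\kappa(\alpha)$ is $\lambda$ times the Lipschitz constant of this map. It does not involve the unknown bridge. It can also be bounded before training.

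\begin{proposition}[Bounds valid for all models]\label{prop-kappa}
Let $sI\preceq S_z\preceq\lambda I$ for all $z\in\cZ$, where $s\ge0$.
\begin{enumerate}
\item[(a)] If $p_0$ is supported in a ball of radius $R$, then $\kappa(\alpha)\le\lambda R^2/\epsilon$.
\item[(b)] If $p_0\propto e^{-V}$ with $V(x)-|x|^2/(2\sigma^2)$ convex, then $\kappa(\alpha)\le\lambda\sigma^2/(\epsilon+s\sigma^2)$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Stationary points are nearly optimal]\label{thm-main}
For any dictionary, every stationary model $\alpha$ with $\kappa(\alpha)\le\kappa<1/2$ satisfies
\begin{equation}\label{eq-main}
\KL{T^*}{T_\alpha}\le\frac{1}{(1-2\kappa)^2}\,\inf_\beta\KL{T^*}{T_\beta}.
\end{equation}
\end{theorem}

There is no additive term. The dimension, the target and the size of the dictionary do not enter the factor, and $\epsilon$ enters only through $\kappa$. The next result shows that the factor cannot be improved.

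\begin{theorem}[The factor and the threshold are exact]\label{thm-sharp}
Fix $D\ge1$ and $\epsilon,\lambda,\sigma>0$, and let $p_0=\cN(0,\sigma^2I)$. Take the supremum below over all targets $p_1$, all dictionaries with $S_z=\lambda I$ and $\cE^*>0$, and all stationary models $\alpha$. Then
\[
\sup\frac{\cE(\alpha)}{\cE^*}=
\begin{cases}
\left(\dfrac{\epsilon+\lambda\sigma^2}{\epsilon-\lambda\sigma^2}\right)^{2},&\lambda\sigma^2<\epsilon,\\[3mm]
+\infty,&\lambda\sigma^2\ge\epsilon.
\end{cases}
\]
The supremum is approached with compactly supported targets, two components, and strict local minimizers $\alpha$ on the simplex, for which $\kappa(\alpha)=\lambda\sigma^2/(\epsilon+\lambda\sigma^2)$. If $\lambda\sigma^2>\epsilon$, then for every $\delta>0$ there is such an example with $\cE^*\le\delta$ and $\cE(\alpha)\ge1/\delta$.
\end{theorem}

For $\kappa=\lambda\sigma^2/(\epsilon+\lambda\sigma^2)$, the finite value equals $(1-2\kappa)^{-2}$, and $\lambda\sigma^2=\epsilon$ means $\kappa=1/2$. Spurious local minima thus exist at every positive width. The threshold decides whether their relative error is bounded.

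\textbf{Idea of the proof.} Split the error as $\cE(\alpha)=\KL{p_1}{p_\alpha}+a$, where $a$ is the error of the backward conditionals $X|Y$. Stationarity is used twice. First, equality in the first-order condition says that the target and the model assign the same mass to each component. They can then be matched inside single components, which gives $a\le\kappa\cE(\alpha)$ even when $p_1$ is multimodal. Second, the inequality for unused components lets us evaluate $\alpha$ with the latent labels of any competitor $\beta$. Given a label $z$, the forward conditional $Y|X$ is $G_z$ for \emph{every} model, so its error is at most $\cE(\beta)$. A sharp entropy inequality bounds the joint error by the two conditional errors:
\[
(1-\kappa)\cE(\alpha)\le a+\cE(\beta)+2\sqrt{\kappa a\,\cE(\beta)} .
\]
Substituting $a\le\kappa\cE(\alpha)$ and factoring gives \eqref{eq-main}.

\textbf{Relation to prior work.} The argument uses ideas from two sources.

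\textbf{(a) Stability of entropic plans.} \citet{chiarini2024} glue couplings to bound the divergence between EOT plans by the divergence and the squared Wasserstein distance between their marginals. They combine this with a transport inequality for a marginal. Our Lemma~\ref{lem-balance} applies their argument inside each component, where the transport inequality holds automatically.

\textbf{(b) Factorization of entropy.} Bounds on a joint entropy by conditional entropies are a standard tool for Gibbs samplers; see \citet{caputo2024,caputo2025}. For jointly Gaussian laws, our Lemma~\ref{lem-factor} is an entropic form of the hypercontractivity theorem of \citet{nelson1973}. The gradient bound in Lemma~\ref{lem-lip} is the entropic stability of \citet{chen2022}. The first step of Lemma~\ref{lem-factor} is a strong data processing inequality of the kind studied by \citet{klartag2024}. We prove the versions that we need.

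\subsection{Training Procedure}
\label{sec-training}

Let the dictionary consist of $K$ fixed components. They may, for instance, be centered at held-out target points. Given independent samples $x^1,\dots,x^N\sim p_0$ and $y^1,\dots,y^M\sim p_1$, let $\widehat p_0,\widehat p_1$ be the empirical measures and $\widehat\cL$ the corresponding loss \eqref{eq-loss}. Start from $\alpha^0_k=1/K$ and iterate
\begin{equation}\label{eq-update}
\alpha_k^{t+1}=\alpha_k^t\cdot
\frac{\frac1M\sum_{j}v_k(y^j)/v_{\alpha^t}(y^j)}
     {\frac1N\sum_{i}c_k(x^i)/c_{\alpha^t}(x^i)} .
\end{equation}
Once the values $v_k(y^j)$ and $c_k(x^i)$ are stored, a step costs $O(K(N+M))$ operations. There is no step size and no inner loop. For $p_0=\delta_0$, the update is the EM algorithm for mixture weights. When the components shrink to the points $y^j$, it becomes the Sinkhorn algorithm.

\begin{theorem}[Guarantee for the trained model]\label{thm-train}
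Let $p_0,p_1$ be compactly supported. Let $B\ge1$ be an upper bound for $|\log v_k(y)|$, $|\log c_k(x)|$, $|\langle x,y\rangle|/\epsilon$ and $\log p_1(y)$ on their supports, for all $k$. Put $\bar N=\min\{N,M\}$. With probability at least $1-\delta$, the following holds for all $J\ge1$ and $\kappa<1/2$. If $\kappa(\alpha^t)\le\kappa$ for all $t<J$, where \eqref{eq-kappa} is computed with the source $\widehat p_0$, then
\[
\KL{T^*}{T_{\alpha^J}}\le\frac{1}{(1-2\kappa)^2}
\Bigg[\cE^*+CB\sqrt{\frac{K\log(2BK\bar N)+\log(1/\delta)}{\bar N}}
+\frac{90B^2+3\log K}{J}\Bigg].
\]
Here $C$ is an absolute constant. The condition on the iterates holds automatically with $\kappa=\lambda R^2/\epsilon$ if $S_k\preceq\lambda I$, the source is supported in a ball of radius $R$, and $2\lambda R^2<\epsilon$.
\end{theorem}

The three terms are the approximation, statistical and optimization errors. Suppose that the data and the means have norm at most $R$ and that $sI\preceq S_k\preceq\lambda I$. Then $B$ is of order $R^2(\lambda+1/s)/\epsilon$, plus the logarithms of $\sup p_1$ and of the Gaussian normalizing constants. The last two terms therefore contain no factor exponential in $1/\epsilon$ or $D$.

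\subsection{Learned Means and Covariances}
\label{sec-free}

Let $\Theta_\lambda$ be the set of all finite Gaussian mixture potentials with arbitrary means, any number of components, and full covariances $S_k\succeq\lambda I$. A floor on the covariances is also assumed by \citet[Theorem A.1]{korotin2024light}, and without one the empirical loss is unbounded below. We say that $\theta\in\Theta_\lambda$ \emph{passes the insertion test} if
\begin{equation}\label{eq-test}
m_\theta(r,\lambda I)\le n_\theta(r,\lambda I)\qquad\text{for all }r\in\R^D .
\end{equation}
If the test fails at $r$, adding a component at $r$ with a small weight lowers the loss.

Since $\cN(r,\epsilon S)=\cN(r,\epsilon(S-\lambda I))*\cN(0,\epsilon\lambda I)$, every $\theta\in\Theta_\lambda$ is a model on the dictionary $\R^D\times\{\lambda I\}$. Condition \eqref{eq-test} is stationarity on this dictionary, so Theorem~\ref{thm-main} applies directly.

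\begin{corollary}[Near-optimality among mixtures of all sizes]\label{cor-free}
Let $\theta\in\Theta_\lambda$ pass the insertion test, and let its backward map be $\Lambda$-Lipschitz with $\lambda\Lambda<1/2$. Then
\[
\KL{T^*}{T_\theta}\le(1-2\lambda\Lambda)^{-2}\inf_{\theta'\in\Theta_\lambda}\KL{T^*}{T_{\theta'}} .
\]
\end{corollary}

Only the floor has to be small, while the learned covariances may be large. For compactly supported marginals, $\Lambda\le R^2/\epsilon$, and the infimum tends to zero with $\lambda$ by the universal approximation theorem of \citet[Theorem 3.4]{korotin2024light}. Under the assumptions of that theorem, \emph{all} mixtures passing the test thus converge to the true bridge as $\lambda\to0$.

For this class, we can also bound the optimization error of the empirical loss itself.

\begin{theorem}[Optimization error on any data set]\label{thm-empirical}
Take any finite source and target samples, with the source points in a ball of radius $R$, and assume $2\lambda R^2\le\epsilon$. If $\theta\in\Theta_\lambda$ passes the insertion test for $\widehat p_0,\widehat p_1$, then
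\[
\widehat\cL(\theta)-\inf_{\theta'\in\Theta_\lambda}\widehat\cL(\theta')
\le256\Big(\frac{\lambda R^2}{\epsilon}\Big)^2 .
\]
\end{theorem}

\section{Related Work}
\label{sec-related}

\textbf{Guarantees for learned potentials.} \citet{puchkin2025tight} sharpen the statistical analysis of LightSB-type risk minimizers for an Ornstein--Uhlenbeck prior. \citet{puchkin2025accuracy} and \citet{patarusau2026} obtain rates for neural potentials. The former keep the optimization error as an unspecified term, and the latter study the exact minimizer. Their statistical rates can be faster than ours. \citet{pooladian2025} avoid non-convexity by plugging discrete Sinkhorn potentials into the drift. Their process ends on the training sample, so it is stopped before $t=1$.

\textbf{EM, Sinkhorn and ratios of mixtures.} Global convergence of the two limiting cases of \eqref{eq-update} is classical and rests on convexity \citep{csiszar1984,leger2021,aubin2022}. We borrow from these works the telescoping of the log-weights. Likelihoods that are ratios of linear forms in the weights arise for censored and truncated data \citep{turnbull1976}, and \eqref{eq-update} is a majorization--minimization step of the type used by \citet{hunter2004}. We claim no novelty for the update or for its monotonicity, only for the global guarantee. Sinkhorn-EM \citep{mena2026} minimizes a different, clustering loss, which is convex in the weights.

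\textbf{Differences of transport costs.} \citet{gallouet2024} show that extrapolation in Wasserstein space, a difference of two unregularized transport costs, is a convex problem in disguise. Their dual problem, over strongly convex Brenier potentials, is formally the limit of LightSB on $\Theta_\lambda$ as $\epsilon\to0$. Proposition~\ref{prop-outlier} below shows that bad stationary points nevertheless exist for $\epsilon>0$.

\textbf{Summary.} Table~\ref{table} lists what the statistical guarantees above apply to. To our knowledge, no earlier work bounds the optimization error of LightSB.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Work & Object analyzed & Error measure\\
\midrule
\citet{korotin2024light} & global empirical minimizer & KL on paths\\
\citet{puchkin2025tight} & global empirical minimizer & KL on plans\\
\citet{puchkin2025accuracy} & minimizer up to an assumed error & KL at the final time\\
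\citet{patarusau2026} & global empirical minimizer & KL at the final time\\
\citet{pooladian2025} & discrete Sinkhorn solution & TV on stopped paths\\
This paper & stationary points, iterates of \eqref{eq-update} & KL on paths\\
\bottomrule
\end{tabular}
\caption{Scope of guarantees for learned Schr\"odinger potentials.}
\label{table}
\end{table}

\section{Analytical Illustrations}
\label{sec-examples}

\subsection{Gaussian Source}

Take $p_0=\cN(0,I)$ and $\lambda=0.1$, the value at which \citet{korotin2024light} initialize their covariances. By Theorem~\ref{thm-sharp}, in any dimension and for any target, stationary points have less than $1.05$ times the optimal error at $\epsilon=10$, and less than $1.5$ times at $\epsilon=1$. The value $\epsilon=0.1$ is exactly critical.

\subsection{Exactly Representable Bridges}

When the true potential is itself a model, no condition on $\kappa$ is needed.

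\begin{proposition}[The well-specified case]\label{prop-exact}
Suppose that $v^*=v_\beta$ for a model $\beta$. Every stationary $\alpha$ with $\int(c_\beta/c_\alpha)\,dp_0<\infty$ satisfies $T_\alpha=T^*$.
\end{proposition}

By Theorem~\ref{thm-sharp}, this property is unstable above the threshold: an arbitrarily small approximation error can come with an arbitrarily bad local minimum. Benchmarks built from exact mixture potentials may therefore miss this failure.

\subsection{Unlimited Components}

Some restriction on the width is needed even when the means are free.

\begin{proposition}[Overparameterization is not enough]\label{prop-outlier}
Let $D=1$ and $\epsilon,\lambda,\delta>0$. There are a three-point source, a Gaussian mixture target and $\theta\in\Theta_\lambda$ passing the insertion test such that $\cE(\theta)\ge1/\delta$ and $\inf_{\Theta_\lambda}\cE\le\delta$.
\end{proposition}

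\section{Discussion}

\textbf{Potential impact.} The results suggest two changes to LightSB training: keep the covariance floor below the threshold, and insert a component wherever \eqref{eq-test} fails. A model that survives these checks is within an explicit factor of the best mixture of any size. On a fixed dictionary, the update \eqref{eq-update} gives such a guarantee in polynomially many steps. Limitations are discussed in Appendix~\ref{sec-limitations}.

\appendix

\section{Proofs}
\label{sec-proofs}

\subsection{Notation and Auxiliary Results}

We use the chain rule for KL and the variational inequality
\begin{equation}\label{eq-dv}
\KL{P}{Q}\ge\int f\,dP-\log\int e^f\,dQ .
\end{equation}
We also use the Talagrand and log-Sobolev inequalities for strongly log-concave measures \citep[Chapters 5 and 9]{bakry2014}. Let $|u|_z^2=u^\top(\epsilon S_z)^{-1}u$, with dual norm $|\cdot|_{z,*}$ and quadratic Wasserstein distance $W_z$. If $Q\propto e^{-V}$ and $\nabla^2V\succeq\varrho(\epsilon S_z)^{-1}$ with $\varrho>0$, then
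\begin{equation}\label{eq-fi}
W_z^2(P,Q)\le\frac2\varrho\KL{P}{Q},\qquad
\KL{P}{Q}\le\frac1{2\varrho}\int\Big|\nabla\log\frac{dP}{dQ}\Big|_{z,*}^2dP .
\end{equation}
The second inequality will be applied only to smooth positive densities.

Fix a model $\alpha$. Restricting $\alpha$ to a compact set of positive mass shows that $c_\alpha(x)\ge C^{-1}e^{|x|^2/C}$ and $v_\alpha(y)\ge C^{-1}e^{-C|y|^2}$ for some $C$. Also, $v_\alpha$ is integrable and $p_1$ has finite entropy. Hence both integrals in \eqref{eq-loss} are finite. Define
\[
\eta(y)=\int\frac{e^{\langle x,y\rangle/\epsilon}}{c_\alpha(x)}p_0(dx),\qquad
\pi_y(dx)=\frac{e^{\langle x,y\rangle/\epsilon}}{\eta(y)c_\alpha(x)}p_0(dx).
\]
Then $p_\alpha=v_\alpha\eta$, and $\pi_y$ is the law of $X$ given $Y=y$ under $\pi_\alpha$. The function $\log\eta$ is finite, smooth and convex, with Hessian $\epsilon^{-2}\Cov(\pi_y)$. Let $\pi^*_y$ be the corresponding conditional of $\pi^*$. The chain rule gives
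\begin{equation}\label{eq-chain}
\cE(\alpha)=\KL{p_1}{p_\alpha}+a,\qquad a:=\int\KL{\pi^*_y}{\pi_y}\,p_1(dy).
\end{equation}

In the rest of this subsection, $\kappa(\alpha)\le\kappa<1$. This means that
\begin{equation}\label{eq-hess}
0\preceq\nabla^2\log\eta\preceq\kappa(\epsilon S_z)^{-1}\qquad\text{for every }z\in\cZ.
\end{equation}
In particular, $n_\alpha(z)=\int v_z\eta\,dy$ is finite. For every $z$, whether or not $\alpha$ uses it, define the probability measure
\[
\Pi_z(dx,dy)=\frac{e^{\langle x,y\rangle/\epsilon}v_z(y)}{n_\alpha(z)c_\alpha(x)}\,p_0(dx)\,dy .
\]
Its conditionals are $\pi_y$ and $G_z(\cdot|x)$. Its marginals are
\[
A_z=\frac{c_z}{n_\alpha(z)c_\alpha}\,p_0,\qquad Q_z=\frac{v_z\eta}{n_\alpha(z)} .
\]
By \eqref{eq-hess}, $Q_z$ satisfies \eqref{eq-fi} with $\varrho=1-\kappa$. The Gaussian $G_z(\cdot|x)$ satisfies it with $\varrho=1$. Finally, $\mu_\alpha(dz):=n_\alpha(z)\alpha(dz)$ is a probability measure, and $\int A_z\,\mu_\alpha(dz)=p_0$.

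\begin{lemma}[Moving the conditioning point]\label{lem-lip}
Let $\gamma$ be a probability measure such that $k_\gamma(y):=\KL{\gamma}{\pi_y}$ is finite for some $y$. Then $k_\gamma$ is finite and smooth, and for all $y,y',z$,
\[
|\nabla k_\gamma(y)|_{z,*}^2\le2\kappa k_\gamma(y),\qquad
\sqrt{k_\gamma(y')}\le\sqrt{k_\gamma(y)}+\sqrt{\kappa/2}\,|y-y'|_z .
\]
\end{lemma}

\begin{proof}
Since $\pi_y$ has all exponential moments, $\gamma$ has a mean $\bar\gamma$. We have $k_\gamma(y)=\mathrm{const}-\langle\bar\gamma,y\rangle/\epsilon+\log\eta(y)$. By \eqref{eq-hess},
\[
0\le k_\gamma(y+u)\le k_\gamma(y)+\langle\nabla k_\gamma(y),u\rangle+\tfrac\kappa2|u|_z^2 .
\]
Minimizing over $u$ gives the first claim. By that claim, the right side is at most $\big(\sqrt{k_\gamma(y)}+\sqrt{\kappa/2}\,|u|_z\big)^2$.
\end{proof}

\begin{lemma}[Joint error from conditional errors]\label{lem-factor}
Let $P$ be a law of $(X,Y)$ with finite second moments. Put
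\[
a_P=\E_P\KL{P(\cdot|Y)}{\pi_Y},\qquad e_P=\E_P\KL{P(\cdot|X)}{G_z(\cdot|X)},
\]
and assume that both are finite. Then
\[
(1-\kappa)\KL{P}{\Pi_z}\le a_P+e_P+2\sqrt{\kappa a_Pe_P} .
\]
\end{lemma}

\begin{proof}
Write $P^X,P^Y$ for the marginals. By convexity,
\[
\KL{P^Y}{Q_z}\le e_P+\E_P\log\frac{G_z(Y|X)}{Q_z(Y)} .
\]
This is finite, because $G_z$ is bounded and $-\log Q_z$ grows at most quadratically. Hence $\KL{P}{\Pi_z}=a_P+\KL{P^Y}{Q_z}$ is finite. The other chain rule gives
\begin{equation}\label{eq-k}
\KL{P}{\Pi_z}=k+e_P,\qquad k:=\KL{P^X}{A_z}<\infty .
\end{equation}
Let $u=dP^X/dA_z$, and let $\bar P=u(x)\Pi_z$. Under $\bar P$, we have $X\sim P^X$ and $Y|X\sim G_z(\cdot|X)$. Its second marginal is $\bar P^Y=gQ_z$, where $g(y)=\int u\,d\pi_y$. Its backward conditional is $\gamma_y=u\pi_y/g(y)$. Since $\KL{\bar P}{\Pi_z}=k$,
\begin{equation}\label{eq-abar}
k=\KL{\bar P^Y}{Q_z}+\bar a,\qquad\bar a:=\int\KL{\gamma_y}{\pi_y}\,\bar P^Y(dy).
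\end{equation}

\underline{Step 1: $(1-\kappa)k\le\bar a$.} The product $g\eta$ is a constant multiple of $\int e^{\langle x,y\rangle/\epsilon}c_z(x)^{-1}P^X(dx)$. This Laplace transform is finite everywhere, so $g$ is smooth and positive. The vector $\epsilon\nabla\log g(y)$ is the difference of the means of $\gamma_y$ and $\pi_y$. In other words, $\nabla\log g(y)=-\nabla k_\gamma(y)$ for $\gamma=\gamma_y$. Lemma~\ref{lem-lip} gives $|\nabla\log g(y)|_{z,*}^2\le2\kappa\KL{\gamma_y}{\pi_y}$. The log-Sobolev inequality for $Q_z$ then gives $\KL{\bar P^Y}{Q_z}\le\frac{\kappa}{1-\kappa}\bar a$. Insert this in \eqref{eq-abar}.

\underline{Step 2: $\sqrt{\bar a}\le\sqrt{a_P}+\sqrt{\kappa e_P}$.} Apply Talagrand's inequality to each $G_z(\cdot|x)$ and average over $x\sim P^X$. This yields a coupling $(Y,Y')$ of $P^Y$ and $\bar P^Y$ with $\E|Y-Y'|_z^2\le2e_P$. By \eqref{eq-dv} with $f=\log u$,
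\[
\E\,\KL{P(\cdot|Y)}{\pi_{Y'}}\ge\int\log u\,dP^X-\E\log g(Y')
=k-\KL{\bar P^Y}{Q_z}=\bar a .
\]
By Lemma~\ref{lem-lip} and Minkowski's inequality, the square root of the left side is at most $\sqrt{a_P}+\sqrt{\kappa e_P}$.

The two steps and \eqref{eq-k} give $(1-\kappa)\KL{P}{\Pi_z}\le(\sqrt{a_P}+\sqrt{\kappa e_P})^2+(1-\kappa)e_P$, which is the claim.
\end{proof}

We next label the target by the components of a model $\beta$. Draw $Y\sim p_1$, and then draw $Z$ from $v_z(Y)\beta(dz)/v_\beta(Y)$. The law of $Z$ and the law of $Y$ given $Z=z$ are
\[
\nu_\beta(dz)=m_\beta(z)\beta(dz),\qquad
b^\beta_z=\frac{v_z}{m_\beta(z)v_\beta}\,p_1 .
\]
Put $\rho_\alpha=m_\alpha/n_\alpha$ and
\begin{equation}\label{eq-phi}
\Phi(\alpha,\beta)=\int\log\frac{v_\beta}{v_\alpha}\,dp_1+\int\log\frac{m_\beta}{n_\alpha}\,d\nu_\beta .
\end{equation}
We have $b_z^\beta/Q_z=(p_1/p_\alpha)\cdot(v_\alpha/v_\beta)\cdot(n_\alpha(z)/m_\beta(z))$. Integrating the logarithm shows that $\Phi$ is well defined in $[-\infty,\infty)$ and that
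\begin{equation}\label{eq-identity}
\int\KL{b^\beta_z}{Q_z}\,\nu_\beta(dz)=\KL{p_1}{p_\alpha}-\Phi(\alpha,\beta).
\end{equation}
Moreover, $\int(v_\beta/v_\alpha)\,db_z^\beta=m_\alpha(z)/m_\beta(z)$. Jensen's inequality under $b_z^\beta$ therefore gives
\begin{equation}\label{eq-jensen}
\Phi(\alpha,\beta)\le\int\log\rho_\alpha\,d\nu_\beta .
\end{equation}
This last inequality uses neither a density for $p_1$ nor the bound on $\kappa$, so it also holds for empirical measures.

\begin{lemma}[Comparison with a competitor]\label{lem-compare}
For every model $\beta$,
\[
(1-\kappa)\big(\cE(\alpha)-\Phi(\alpha,\beta)\big)\le a+\cE(\beta)+2\sqrt{\kappa a\,\cE(\beta)} .
\]
\end{lemma}

\begin{proof}
Extend $\pi^*$ and $\pi_\beta$ to laws $\mathbf P$ and $\mathbf P'$ of $(X,Y,Z)$ by drawing $Z$ from the same kernel $v_z(Y)\beta(dz)/v_\beta(Y)$. Then $\KL{\mathbf P}{\mathbf P'}=\cE(\beta)$. Let $P_z$ be the law of $(X,Y)$ given $Z=z$ under $\mathbf P$.

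Under $\mathbf P'$, the law of $Y$ given $(X,Z)$ is $G_Z(\cdot|X)$. The chain rule thus gives $\int e_{P_z}\,d\nu_\beta\le\cE(\beta)$. Under $\mathbf P$, the variables $X$ and $Z$ are independent given $Y$. Hence $P_z(\cdot|y)=\pi^*_y$ and $\int a_{P_z}\,d\nu_\beta=a$. Finally, $P_z^Y=b_z^\beta$, so \eqref{eq-identity} and \eqref{eq-chain} give
\[
\int\KL{P_z}{\Pi_z}\,\nu_\beta(dz)=a+\KL{p_1}{p_\alpha}-\Phi(\alpha,\beta)=\cE(\alpha)-\Phi(\alpha,\beta).
\]
Apply Lemma~\ref{lem-factor} for $\nu_\beta$-almost every $z$, integrate, and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Error of the backward conditionals]\label{lem-balance}
Let $f=\log(c_\alpha/c^*)$. Assume that $f$ is bounded on the support of $p_0$, or that $\nu_\alpha=\mu_\alpha$. Put $p_0^+=\int A_z\,\nu_\alpha(dz)$ and $\Gamma(\alpha)=\int f\,d(p_0-p_0^+)$. Then
\[
a\le\kappa\cE(\alpha)+(1-\kappa)\Gamma(\alpha).
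\]
In particular, $a\le\kappa\cE(\alpha)$ if $\nu_\alpha=\mu_\alpha$.
\end{lemma}

\begin{proof}
Draw $Z\sim\nu_\alpha$. Given $Z$, draw $(Y,Y')$ from a measurably chosen $W_Z$-optimal coupling of $b_Z^\alpha$ and $Q_Z$. Note that $\Phi(\alpha,\alpha)=\KL{\nu_\alpha}{\mu_\alpha}\ge0$. Lemma~\ref{lem-lip} with $\gamma=\pi_{Y'}$, Talagrand's inequality for $Q_Z$, and \eqref{eq-identity} give
\[
\E\,\KL{\pi_{Y'}}{\pi_Y}\le\frac\kappa2\E|Y-Y'|_Z^2
\le\frac{\kappa}{1-\kappa}\KL{p_1}{p_\alpha}=\frac{\kappa}{1-\kappa}\big(\cE(\alpha)-a\big).
\]
By \eqref{eq-true}, $\pi_y^*\propto e^f\pi_y$, and therefore $a=\int f\,dp_0-\int\big(\log\int e^fd\pi_y\big)p_1(dy)$. We have $Y\sim p_1$ and $\E\,\pi_{Y'}=p_0^+$. So \eqref{eq-dv} gives
\[
\E\,\KL{\pi_{Y'}}{\pi_Y}\ge\int f\,dp_0^+-\E\log\int e^fd\pi_Y=a-\Gamma(\alpha).
\]
Compare the two bounds. If $\nu_\alpha=\mu_\alpha$, then $p_0^+=p_0$ and $\Gamma(\alpha)=0$.
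\end{proof}

\begin{lemma}[Solving the two inequalities]\label{lem-algebra}
Let $\kappa<1/2$, and let $E,a,e,\omega\ge0$ satisfy
\[
a\le\kappa E+\omega,\qquad(1-\kappa)E\le a+e+2\sqrt{\kappa ae}+\omega .
\]
Then $(1-2\kappa)^2E\le e+3\omega$.
\end{lemma}

\begin{proof}
We may assume that $(1-2\kappa)^2E>e$, so $E>e$. Squaring both sides verifies that
\[
2\sqrt{\kappa e(\kappa E+\omega)}\le2\kappa\sqrt{eE}+\omega\sqrt{e/E},
\]
and the last term is at most $\omega$. Hence
\[
3\omega\ge(1-2\kappa)E-2\kappa\sqrt{eE}-e
=\big((1-2\kappa)\sqrt E-\sqrt e\big)\big(\sqrt E+\sqrt e\big)\ge(1-2\kappa)^2E-e .\qedhere
\]
\end{proof}

\subsection{Proofs for \S\ref{sec-main}}

\begin{proof}[Proof of Proposition~\ref{prop-kappa}]
A law supported in a ball of radius $R$ has covariance at most $R^2I$, which proves (a). For (b), the function $\log c_\alpha(x)-s|x|^2/(2\epsilon)$ is convex, since mixtures of log-convex functions are log-convex. Thus $\pi_y$ is strongly log-concave with parameter $\sigma^{-2}+s/\epsilon$. By the Brascamp--Lieb inequality \citep[Chapter 4]{bakry2014}, its covariance is at most $(\sigma^{-2}+s/\epsilon)^{-1}I$.
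\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Stationarity says that $\rho_\alpha\le1$. Both $\mu_\alpha$ and $\nu_\alpha=\rho_\alpha\mu_\alpha$ are probability measures, so they coincide. Lemma~\ref{lem-balance} gives $a\le\kappa\cE(\alpha)$. For every model $\beta$, \eqref{eq-jensen} gives $\Phi(\alpha,\beta)\le0$. By Lemma~\ref{lem-compare}, we may apply Lemma~\ref{lem-algebra} with $E=\cE(\alpha)$, $e=\cE(\beta)$ and $\omega=0$. Take the infimum over $\beta$.
\end{proof}

When all $S_z$ equal $\lambda I$, the change of variables
\begin{equation}\label{eq-scale}
x\mapsto\sqrt{\lambda/\epsilon}\,x,\qquad y\mapsto y/\sqrt{\epsilon\lambda}
\end{equation}
reduces the problem to $\epsilon=\lambda=1$. It preserves divergences, differences of losses, stationarity and $\kappa(\alpha)$. After this reduction, we identify $z$ with $r_z$.

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
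The upper bound follows from Theorem~\ref{thm-main} and Proposition~\ref{prop-kappa}(b) with $s=\lambda$.

For the lower bound, apply \eqref{eq-scale}. Then $p_0=\cN(0,\tau I)$ with $\tau=\lambda\sigma^2/\epsilon$. Fix a unit vector $w$ and a large $\ell>0$, and take $\cZ=\{0,\ell w\}$ and $\alpha=\delta_0$. Under $\pi_\alpha$, the variable $Y$ is $X$ plus standard Gaussian noise. So $p_\alpha=\cN(0,(1+\tau)I)$ and $\kappa(\alpha)=\tau/(1+\tau)$.

Let $q$ be $p_\alpha$ conditioned on $\{|y|<b\}$, where $b>0$. Let $p_1$ be $q$ translated by $hw$, where
\[
h=\min\{\ell,\ (1+\tau)\ell/2-b\}.
\]
Then $\langle w,Y\rangle<(1+\tau)\ell/2$ almost surely under $p_1$. Consequently,
\[
m_\alpha(\ell w)=\E_{p_1}e^{\ell\langle w,Y\rangle-\ell^2/2}<e^{\tau\ell^2/2}
=\E_{p_0}e^{\ell\langle w,X\rangle}=n_\alpha(\ell w).
\]
Also $m_\alpha(0)=n_\alpha(0)=1$. The loss thus has a positive derivative in the only feasible direction at the vertex $\alpha$ of the simplex. So $\alpha$ is stationary and is a strict local minimizer.

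Let $\pi^q$ be the EOT plan from $p_0$ to $q$, and let $e_b=\KL{\pi^q}{\pi_\alpha}$. This number is finite and independent of $\ell$. The plan $\pi^*$ is $\pi^q$ with its second coordinate translated by $hw$. Both marginals of $\pi^q$ are centered, so expanding the Gaussian log-density gives
\[
\cE(\delta_0)=e_b+h^2/2,\qquad\cE^*\le\cE(\delta_{\ell w})=e_b+(\ell-h)^2/2 .
\]
Moreover, $\cE^*>0$, because the minimum over the simplex is attained and every $p_\beta$ has full support.

Let $\ell\to\infty$ with $b$ fixed. If $\tau<1$, the ratio $\cE(\delta_0)/\cE(\delta_{\ell w})$ tends to $(1+\tau)^2/(1-\tau)^2$. If $\tau=1$, then $\ell-h=b$, and the ratio tends to infinity. If $\tau>1$, then $h=\ell$ for large $\ell$, so $\cE^*\le e_b$ while $\cE(\alpha)\to\infty$.

It remains to show that $e_b\to0$ as $b\to\infty$. Apply Lemma~\ref{lem-balance} to the target $q$ and the one-element dictionary $\{0\}$, for which $\nu_\alpha=\mu_\alpha$. Together with \eqref{eq-chain}, it gives
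\[
e_b\le(1+\tau)\KL{q}{p_\alpha}=-(1+\tau)\log p_\alpha(\{|y|<b\})\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm-train}}

Let $\beta$ minimize $\cL$ on the simplex. The empirical target has no density, so we apply the lemmas to the auxiliary pair
\[
\big(\widehat p_0,\widetilde p_1\big),\qquad\widetilde p_1=\frac1N\sum_{i=1}^N\pi^*(\cdot|x^i).
\]
By \eqref{eq-true}, its EOT plan is $\widehat p_0(dx)\pi^*(dy|x)$, with the same $v^*$ and $c^*$. Tildes mark quantities computed for this pair, and hats mark those computed for $(\widehat p_0,\widehat p_1)$. The quantities $n_\alpha$, $\mu_\alpha$ and $A_k$ depend only on the source, and below they always refer to $\widehat p_0$.

The function $v^*$ vanishes outside the support of $p_1$. Hence $\log c^*$ has oscillation at most $2B$ on the support of $p_0$. The same holds for every $\log c_\alpha$. The marginal constraint $p_1(y)=\int\pi^*(y|x)p_0(dx)$ then gives $\pi^*(y|x)\le e^{4B}p_1(y)\le e^{5B}$. In particular, $\widetilde p_1$ has finite entropy. Also $\pi_\beta(y|x)\ge e^{-3B}$ on the supports. Thus
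\[
\widetilde\cE(\beta)=\frac1N\sum_i\KL{\pi^*(\cdot|x^i)}{\pi_\beta(\cdot|x^i)}
\]
is an average of independent variables in $[0,8B]$ with mean $\cE^*$.

\underline{\textbf{Stage 1: uniform deviations.}} We claim that, with probability at least $1-\delta$, for all $\alpha$ and all $p,p'\in\{p_1,\widehat p_1,\widetilde p_1\}$, the four quantities
\begin{equation}\label{eq-dev}
\Big|\int\log v_\alpha\,d(p-p')\Big|,\quad
\Big|\int\log c_\alpha\,d(p_0-\widehat p_0)\Big|,\quad
B\|\nu_\alpha^p-\nu_\alpha^{p'}\|_1,\quad
|\widetilde\cE(\beta)-\cE^*|
\end{equation}
are at most $\xi:=C'B\sqrt{(K\log(2BK\bar N)+\log(1/\delta))/\bar N}$. Here $C'$ is absolute, and $\nu_\alpha^p$ denotes $\nu_\alpha$ for the target $p$.

By scale invariance, we may take $\alpha$ in the simplex. Round each coordinate up to the grid
\[
\big\{e^{-j/\bar N}:\ j=0,1,\dots,\lceil\bar N(2B+\log(K\bar N))\rceil\big\}.
\]
The result $\alpha'$ satisfies $0\le\alpha'_k-\alpha_k\le2\alpha_k/\bar N+e^{-2B}/(K\bar N)$. On the supports, $v_{\alpha'}/v_\alpha$ and $c_{\alpha'}/c_\alpha$ therefore lie in $[1,1+3/\bar N]$. So rounding changes each of the functions
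\[
\log v_\alpha,\qquad\log c_\alpha,\qquad\sum_{k\in I}\alpha_kv_k/v_\alpha\quad(I\subseteq\{1,\dots,K\})
\]
by at most $3/\bar N$. The logarithm of the number of rounded functions is $O(K\log(2BK\bar N))$. Those of the first two types are bounded by $B+3$, and those of the third type by $1$. Their integrals against $\widehat p_0$, $\widehat p_1$ or $\widetilde p_1$ are averages of at least $\bar N$ independent variables, whose means are the population integrals. Since $\|\nu-\nu'\|_1=2\max_I|\nu(I)-\nu'(I)|$, the claim follows from Hoeffding's inequality and a union bound. We work on this event from now on.

\underline{\textbf{Stage 2: descent.}} The update is $\alpha^{t+1}_k=\alpha_k^t\widehat\rho_{\alpha^t}(k)$. In Stages 2 and 3, expectations and variances are taken under $\widehat p_0$. Put $\Delta_t=\log(c_{\alpha^{t+1}}/c_{\alpha^t})$. By the definition of $A_k$ at $\alpha^t$,
\begin{equation}\label{eq-plus}
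\sum_k\widehat\nu_{\alpha^t}(k)A_k=e^{\Delta_t}\widehat p_0 .
\end{equation}
Hence $\E e^{\Delta_t}=1$, and $d_t:=-\E\Delta_t=\E(e^{\Delta_t}-1-\Delta_t)\ge0$. By Jensen's inequality,
\[
\int\log\frac{v_{\alpha^{t+1}}}{v_{\alpha^t}}\,d\widehat p_1
\ge\sum_k\widehat\nu_{\alpha^t}(k)\log\widehat\rho_{\alpha^t}(k)
=\KL{\widehat\nu_{\alpha^t}}{\mu_{\alpha^t}}\ge0 .
\]
So $\widehat\cL(\alpha^t)-\widehat\cL(\alpha^{t+1})\ge d_t$. Since $|\widehat\cL|\le2B$, we obtain $\sum_td_t\le4B$.

\underline{\textbf{Stage 3: two telescoping sums.}} For every $k$,
\[
\log\alpha_k^J-B\le\E\log c_{\alpha^J}\le\E\log c_{\alpha^0}\le B .
\]
Therefore $\sum_{t<J}\log\widehat\rho_{\alpha^t}(k)=\log(K\alpha_k^J)\le2B+\log K$. By \eqref{eq-jensen},
\begin{equation}\label{eq-sumphi}
\sum_{t<J}\widehat\Phi(\alpha^t,\beta)\le2B+\log K .
\end{equation}

Next let $f_t=\log(c_{\alpha^t}/c^*)$, so that $f_{t+1}=f_t+\Delta_t$. Both $f_t$ and $\Delta_t$ have oscillation at most $4B$. As $\E e^{\Delta_t}=1$, we also have $|\Delta_t|\le4B$. Define
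\[
\widehat\Gamma_t=\sum_k\big(\mu_{\alpha^t}(k)-\widehat\nu_{\alpha^t}(k)\big)\int f_t\,dA_k
=\E\big[(f_t-\E f_t)(1-e^{\Delta_t})\big],
\]
where the equality follows from \eqref{eq-plus}. Write $1-e^{\Delta_t}=-\Delta_t-(e^{\Delta_t}-1-\Delta_t)$ to get
\[
\widehat\Gamma_t\le-\Cov(f_t,\Delta_t)+4Bd_t
\le\tfrac12(\Var f_t-\Var f_{t+1})+\tfrac12\E\Delta_t^2+4Bd_t .
\]
For real $u$, one has $u^2\le(2+|u|)(e^u-1-u)$. This is clear for $u\ge0$. For $u=-v<0$, it reads $(2+v)e^{-v}+v-2\ge0$, which follows by differentiation. Thus $\frac12\E\Delta_t^2\le(1+2B)d_t$. Since $\Var f_0\le4B^2$,
\begin{equation}\label{eq-sumgamma}
\sum_{t<J}\widehat\Gamma_t\le2B^2+4B(1+6B)\le30B^2 .
\end{equation}

\underline{\textbf{Stage 4: conclusion.}} The quantity $\widetilde\Gamma(\alpha^t)$ of Lemma~\ref{lem-balance} is $\widehat\Gamma_t$ with $\widehat\nu$ replaced by $\widetilde\nu$. By \eqref{eq-dev}, the two differ by at most $2\xi$.

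The function $\Phi$ is invariant under rescaling of $\alpha$, so let $\alpha$ lie in the simplex. The second term of \eqref{eq-phi} is
\[
\sum_{k:\beta_k>0}\psi_k(\nu_\beta(k)),\qquad\psi_k(u)=u\log\frac{u}{\beta_kn_\alpha(k)} .
\]
For $u$ between $\widehat\nu_\beta(k)$ and $\widetilde\nu_\beta(k)$, both $u/\beta_k$ and $n_\alpha(k)$ lie in $[e^{-2B},e^{2B}]$. Hence $|\psi_k'(u)|\le5B$, and $|\widetilde\Phi-\widehat\Phi|\le2\xi+5\xi=7\xi$.

Apply Lemmas~\ref{lem-compare} and~\ref{lem-balance} to the auxiliary pair at each $\alpha^t$, and average over $t<J$ using the concavity of the square root. By \eqref{eq-sumphi} and \eqref{eq-sumgamma}, the hypotheses of Lemma~\ref{lem-algebra} hold with $a$ equal to the average backward error and
\[
E=\frac1J\sum_{t<J}\widetilde\cE(\alpha^t),\qquad e=\widetilde\cE(\beta),\qquad
\omega=\frac{30B^2+\log K}{J}+7\xi .
\]
Thus $(1-2\kappa)^2E\le\cE^*+\xi+3\omega$. Finally, the monotonicity of $\widehat\cL(\alpha^t)$ and \eqref{eq-dev} give
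\[
\cE(\alpha^J)-\cE^*=\cL(\alpha^J)-\cL(\beta)
\le\frac1J\sum_{t<J}\widehat\cL(\alpha^t)-\widehat\cL(\beta)+4\xi\le E-e+6\xi .
\]
So $\cE(\alpha^J)\le E+7\xi\le(1-2\kappa)^{-2}(\cE^*+8\xi+3\omega)$, as claimed. The last sentence of the theorem is Proposition~\ref{prop-kappa}(a) applied to $\widehat p_0$.\qed

\subsection{Proof of Theorem~\ref{thm-empirical}}

In this proof, $p_0,p_1$ denote the empirical measures, and we drop the hats. Replacing $x$ by $x-x_0$ and every potential $v$ by $e^{\langle x_0,y\rangle/\epsilon}v$ preserves $\Theta_\lambda$, the insertion test and differences of losses. After such a translation and \eqref{eq-scale}, we have $\epsilon=\lambda=1$ and $|x^i|^2\le\kappa$. Here $\kappa\le1/2$ is the original value of $\lambda R^2/\epsilon$. Let $\alpha$ be the mixing measure of $\theta$ on $\cZ=\R^D$.

\underline{\textbf{Stage 1: a global minimizer exists.}} Each function $z\mapsto v_z(y^j)/c_z(x^i)$ is continuous and vanishes at infinity. Normalize a minimizing sequence $\beta_l$ by $\max_jv_{\beta_l}(y^j)=1$. Then the values $c_{\beta_l}(x^i)$ are bounded away from zero. Since the loss is bounded above along the sequence, they are also bounded above, and the values $v_{\beta_l}(y^j)$ are bounded away from zero.

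A subsequence of the measures $c_z(x^1)\beta_l(dz)$ converges vaguely, say to $c_z(x^1)\beta(dz)$. Along it, $v_{\beta_l}(y^j)\to v_\beta(y^j)$ and $c_\beta(x^i)\le\liminf c_{\beta_l}(x^i)$. Hence $\cL(\beta)\le\inf_{\Theta_\lambda}\cL$. By Carath\'eodory's theorem, a finitely supported measure has the same $N+M$ values. So we may take $\beta\in\Theta_\lambda$. It is a global minimizer and is therefore stationary.

\underline{\textbf{Stage 2: comparing two stationary points.}} Stationarity gives $\nu_\alpha=\mu_\alpha$ and $\nu_\beta=\mu_\beta$. Let $A_z^\alpha,A_z^\beta$ be the measures $A_z$ of the two models, and let $F=\log(n_\alpha/n_\beta)$, a bounded function on $\R^D$. Direct substitution gives
\begin{align*}
I_\beta&:=\int\KL{A_z^\beta}{A_z^\alpha}\,d\mu_\beta=\int\log\frac{c_\alpha}{c_\beta}\,dp_0+\int F\,d\mu_\beta,\\
I_\alpha&:=\int\KL{A_z^\alpha}{A_z^\beta}\,d\mu_\alpha=-\int\log\frac{c_\alpha}{c_\beta}\,dp_0-\int F\,d\mu_\alpha .
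\end{align*}
Since $m_\beta=n_\beta$ holds $\beta$-almost everywhere, $\cL(\alpha)-\cL(\beta)=I_\beta+\Phi(\alpha,\beta)$. By \eqref{eq-jensen}, $\Phi(\alpha,\beta)\le0$. Therefore
\begin{equation}\label{eq-gap}
\cL(\alpha)-\cL(\beta)\le I_\alpha+I_\beta=\int F\,d(\mu_\beta-p_1)+\int F\,d(p_1-\mu_\alpha).
\end{equation}

\underline{\textbf{Stage 3: bounding the two integrals.}} Fix $z$ with $m_\alpha(z)=n_\alpha(z)$, which holds for $\mu_\alpha$-almost every $z$. Let $Y\sim b_z^\alpha$ and $\zeta=Y-z$. The insertion test at $z+u$ gives, for every $u\in\R^D$,
\begin{equation}\label{eq-mgf}
\E e^{\langle u,\zeta\rangle}=e^{|u|^2/2}\frac{m_\alpha(z+u)}{m_\alpha(z)}
\le e^{|u|^2/2}\frac{n_\alpha(z+u)}{n_\alpha(z)}\le e^{|u|^2/2+\sqrt\kappa|u|}.
\end{equation}
Letting $u\to0$ shows that $|\E\zeta|\le\sqrt\kappa$.

For $t\in[0,1]$, let $H_t(\zeta)=\int e^{\langle\zeta,x\rangle}\,d(tA_z^\alpha+(1-t)A_z^\beta)$, and let $\bar x_t$ be the mean of this mixture. Then
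\[
F(Y)-F(z)=\log H_1(\zeta)-\log H_0(\zeta)
=\int_0^1\!\!\int\frac{e^{\langle\zeta,x\rangle}}{H_t(\zeta)}\,(A_z^\alpha-A_z^\beta)(dx)\,dt .
\]
For $|x|\le\sqrt\kappa$, Jensen's inequality and \eqref{eq-mgf} give
\[
e^{-5\kappa/2}\le\frac{e^{\langle\E\zeta,x\rangle}}{\E H_t(\zeta)}
\le\E\frac{e^{\langle\zeta,x\rangle}}{H_t(\zeta)}
\le\E e^{\langle\zeta,x-\bar x_t\rangle}\le e^{4\kappa}.
\]
For $\kappa\le1/2$, we have $e^{4\kappa}-e^{-5\kappa/2}\le2(e^2-1)\kappa+\frac52\kappa\le16\kappa$. Hence
\[
|\E F(Y)-F(z)|\le16\kappa\,\mathrm{TV}(A_z^\alpha,A_z^\beta).
\]
Integrate over $z\sim\mu_\alpha=\nu_\alpha$, so that $Y\sim p_1$. Pinsker's and Jensen's inequalities give $|\int F\,d(p_1-\mu_\alpha)|\le16\kappa\sqrt{I_\alpha/2}$. The same argument applies to $\beta$. By the equality in \eqref{eq-gap},
\[
I_\alpha+I_\beta\le16\kappa\sqrt{I_\alpha+I_\beta}.
\]
So $\cL(\alpha)-\cL(\beta)\le I_\alpha+I_\beta\le256\kappa^2$.\qed

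\subsection{Proofs for \S\ref{sec-examples}}

\begin{proof}[Proof of Proposition~\ref{prop-exact}]
Let $h=v_\beta/v_\alpha$ and $\bar h=c_\beta/c_\alpha$. Then $\bar h(x)=\E_{\pi_\alpha}[h(Y)|X=x]$ and $\pi^*(y|x)=\pi_\alpha(y|x)h(y)/\bar h(x)$. Integrating $m_\alpha\le n_\alpha$ against $\beta$ gives
\[
0\ge\int h\,dp_1-\int\bar h\,dp_0=\int\frac{\Var_{\pi_\alpha}(h(Y)|X=x)}{\bar h(x)}\,p_0(dx).
\]
Each $\pi_\alpha(\cdot|x)$ has a positive density. Hence $h$ is constant almost everywhere, and $\pi_\alpha=\pi^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-outlier}]
By \eqref{eq-scale}, assume that $\epsilon=\lambda=1$. Write $U_r=\frac12(\delta_r+\delta_{-r})$. For a large $h$, put $w=h^{-3}$, $H=h^5$, and
\[
p_0=(1-w)\delta_0+wU_H,\qquad p_1=\big((1-w)U_h+wU_{H-1}\big)*\cN(0,1).
\]
Let $\theta$ be the single component $\alpha=\delta_0$. Then
\[
m_\alpha(z)=(1-w)\cosh(hz)+w\cosh((H-1)z),\qquad n_\alpha(z)=1-w+w\cosh(Hz).
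\]
For $j\ge1$, we have $w(H^{2j}-(H-1)^{2j})\ge wH^{2j-1}\ge h^{2j}$. Comparing Taylor coefficients gives $m_\alpha\le n_\alpha$ on $\R$, so $\theta$ passes the test.

As $h\to\infty$, the probability of $\{|y|>h/2\}$ tends to $1$ under $p_1$ and to $0$ under $p_\alpha=p_0*\cN(0,1)$. Hence $\cE(\alpha)\ge\KL{p_1}{p_\alpha}\to\infty$.

Now take $\beta=U_h$. Then $\pi_\beta(\cdot|0)=U_h*\cN(0,1)$ and $\pi_\beta(\cdot|\pm H)\ge\frac12\cN(\pm(H+h),1)$. Let $\gamma$ be the coupling of $p_0$ and $p_1$ that sends $0$ to $U_h*\cN(0,1)$ and $\pm H$ to $\cN(\pm(H-1),1)$. On couplings, $\KL{\cdot}{\pi_\beta}$ differs from the EOT objective by a constant, so $\pi^*$ minimizes it. Therefore
\[
\cE(\beta)\le\KL{\gamma}{\pi_\beta}\le w\big((h+1)^2/2+\log2\big)\to0 .\qedhere
\]
\end{proof}

\section{Limitations}
\label{sec-limitations}

\begin{enumerate}
\item We do not analyze Adam with moving means and a fixed number of components. At a local minimum of that problem, Theorem~\ref{thm-main} compares the model only with reweightings of its own components. Comparison with all mixtures needs the insertion test, which is a global search over one mean and may be costly in high dimension.
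\item Our guarantees are relative to the approximation error. Making that error small may require a dictionary whose size is exponential in $D$.
\item The bounds of Proposition~\ref{prop-kappa} ensure $\kappa<1/2$ only when the width is at most proportional to $\epsilon$. Theorem~\ref{thm-sharp} shows that this is necessary for arbitrary targets. For wider components, $\kappa(\alpha)$ must be checked on the fitted model.
\item Theorem~\ref{thm-sharp} identifies the worst case over dictionaries. For the particular class $\Theta_\lambda$, Proposition~\ref{prop-outlier} shows that some condition is needed, but we do not determine the exact threshold.
\end{enumerate}

\end{document}
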